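\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[hidelinks]{hyperref}
\DontPrintSemicolon

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\dist}{\mathsf{dist}}
\newcommand{\hop}{\mathsf{hop}}
\newcommand{\best}{\mathsf{best}}
\newcommand{\congest}{\textsf{CONGEST}}

\title{Distributed Exact All-Pairs Shortest Paths by Hop Doubling:\\ A Short Proof of the Randomized Near-Linear Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{distributed all-pairs shortest paths} problem (APSP) asks each node of a weighted $n$-node network to learn its distance from all the others. Bernstein and Nanongkai [STOC'19] solved it exactly with a Las Vegas algorithm that takes $\tilde O(n)$ rounds of the broadcast \congest{} model. Their theorem covers directed graphs, one-way communication, and arbitrary weights without negative cycles, provided that nodes know $n$ and a distance value fits in a message.

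We give a shorter, self-contained proof in the same generality, with a bound of $O(n\log^3 n)$ rounds. Our algorithm repeats a single operation, a version of their randomly sampled and filtered broadcast. They analyze this operation when nodes already know exact distances from the senders. We show that its congestion is low for \emph{any} distance estimates, so it can be applied directly to double the number of hops up to which the estimates are exact. This removes the need for a hierarchy of sources, hitting sets, Bellman-Ford, reweighting, a scheduling theorem, and verification of the output.
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns all-pairs shortest paths (APSP) in the \congest{} model. The $n$ nodes of a weighted graph are processors, which start out knowing only their own edges and exchange short messages over these edges in synchronous rounds. In the end each node $v$ must know $\dist(s,v)$ for all $s$. The cost is the number of rounds. The notation $\tilde O$ suppresses factors polylogarithmic in $n$.

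Exact weighted APSP requires $\Omega(n)$ rounds \cite{CKP17}. After upper bounds of $\tilde O(n^{5/3})$ by Elkin \cite{Elk17} and $\tilde O(n^{5/4})$ by Huang, Nanongkai and Saranurak \cite{HNS17}, Bernstein and Nanongkai \cite{BN19} reached $\tilde O(n)$, and did so under very weak assumptions on the network.

\paragraph{Our result.} We give a simpler proof of their theorem.

\begin{theorem}\label{thm:main}
Let $G$ be a directed $n$-node network with real edge weights and no negative cycle. Assume that nodes know $n$ and that a distance value fits in one message (see Section~\ref{sec:model}). There is a randomized algorithm for exact APSP in which each node, in each round, only broadcasts one message along its outgoing edges. Its output is always correct, and it takes $O(n\log^3 n)$ rounds with high probability and in expectation.
\end{theorem}

The proof consists of a deterministic induction (Lemma~\ref{lem:correct}) and one probability estimate (Lemma~\ref{lem:load}), and it uses no outside result. The bounds stated in \cite{BN19} add up to $O(n\log^4 n)$, so the simplification costs nothing in running time.

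\paragraph{Other related works.} Ghaffari and Trygub \cite{GT24} found a second route to $\tilde O(n)$ rounds, for undirected graphs with polynomially bounded non-negative integer weights. They build a low-congestion single-source algorithm by a recursion that uses approximate distances and spanning forests, and then schedule $n$ copies of it. For deterministic algorithms, the best bound we know of is $\tilde O(n^{4/3})$, by Agarwal and Ramachandran \cite{AR20}. On a PRAM, Lifshitz \cite{Lif26} recently solved APSP on $m$-edge graphs with $\tilde O(mn)$ work and polylogarithmic depth.

\paragraph{Techniques.} We keep the main idea of \cite{BN19}, \emph{random filtered broadcast}: candidate routes are announced in random batches of doubling size, and a node passes on only those that improve on what it has seen. In \cite{BN19} this subroutine requires every node to know its exact distance from every announcing node. Exactness is used to prove that the subroutine is correct, and the congestion bound is deduced from correctness. The surrounding algorithm supplies these exact distances through a second random hierarchy, Bellman-Ford computations of varying depth, and a hitting-set argument.

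Our contribution is a congestion bound that needs neither exactness nor correctness. It uses only the fact that a filter never loosens. The surrounding algorithm can then be replaced by hop doubling, as in the textbook repeated squaring of the distance matrix. Negative weights need no special treatment, so Johnson's reweighting disappears. Filters stay fixed during a batch, so the announcements do not interact, and a binomial tail bound replaces the scheduling theorem of \cite{Gha15}. The coins affect only the running time, so there is no output to verify.

\paragraph{Remark.} The remaining ingredients are known. The form of hop doubling that we use appears in \cite{Lif26}, including the hop counts attached to distances and the restriction to midpoints exactly $h$ hops from the source. There the midpoints are found by a deterministic search over Euler tours in shared memory. Random starting times go back to Leighton, Maggs and Rao \cite{LMR94}, and Observation~\ref{obs:steps} is a form of Awerbuch's synchronizer \cite{Awe85}. Sampling arguments related to ours occur, besides \cite{BN19}, in the analyses of least-element lists \cite{Coh97} and of the random greedy independent set \cite{BFS12}.

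\section{High-Level Overview}\label{sec:overview}

Suppose the nodes' estimates are exact for shortest paths of at most $h$ edges, and consider a shortest path from $s$ to $v$ with between $h$ and $2h$ edges. Let $b$ be the node reached after exactly $h$ edges. Then $b$ knows the length of the first part and $v$ knows the length of the second, so it is enough to carry one number from $b$ to $v$. We call this message the \emph{token} $(s,b)$.

There can be $n^2$ tokens, far more than a node has time to relay. We therefore flood them in \emph{waves}. A wave launches each token with probability $p$, where $p$ starts near $1/n$ and doubles until it is $1$. A node relays a token only if it offers a shorter route from $s$ than the tokens that the node relayed in earlier waves.

\paragraph{Live Tokens:} Because some estimates are wrong, the token that looks best to $v$ may never get there. It can be stopped on the way by a rival that is useless to $v$. So we consider only the \emph{live} tokens, those that $v$ would receive and relay if they were launched now. No node needs to know this set. It only shrinks from wave to wave, and launching one live token eliminates all worse ones with the same source. Hence about $1/p$ live tokens per source remain when the rate is $p$, and about one of them is launched. So $v$ relays $\tilde O(n)$ tokens per wave, and random launch times spread them evenly.

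\section{Preliminaries}\label{sec:prelim}

\subsection{The CONGEST Model}\label{sec:model}

The network is a simple directed graph $G=(V,E)$ with $n\ge2$ nodes, weights $w:E\to\mathbb R$, and no negative cycle. An undirected edge counts as two opposite edges. Each node knows $n$, its own unique $O(\log n)$-bit ID, and the tails and weights of its incoming edges. It has private coins and unlimited local computation. In one \emph{round} it may broadcast one message, which all of its out-neighbors receive at the end of the round.

A message holds $O(\log n)$ bits and one distance value, by which we mean a sum of fewer than $n$ edge weights. This is the arbitrary-weight setting of \cite{BN19}. For polynomially bounded integer weights the whole message has $O(\log n)$ bits, so our algorithm also runs in the standard \congest{} model.

\subsection{Notation and Problem Definition}

The \emph{length} of a walk is the pair (total weight, number of edges). Lengths are added coordinatewise and compared lexicographically, and \emph{shortest} always refers to this order. Every cycle has length greater than $(0,0)$. So if $v$ is reachable from $s$, a shortest walk from $s$ to $v$ exists and has fewer than $n$ edges. We write its length as
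\[
\delta(s,v)=\bigl(\dist(s,v),\hop(s,v)\bigr).
\]
If $v$ is not reachable from $s$, all three quantities are $\infty$. Every subwalk of a shortest walk is shortest. APSP is solved once each node $v$ knows $\dist(s,v)$ for every $s$.

The nodes maintain a \emph{table} $d$ of lengths. The entry $d(s,v)$ is stored at $v$, and entries that have never been set are $\infty$.

\begin{definition}
The table $d$ is \emph{$h$-accurate} if every finite entry $d(s,v)$ is the length of a walk from $s$ to $v$, and $d(s,v)=\delta(s,v)$ whenever $\hop(s,v)\le h$.
\end{definition}

``With high probability'' means with probability at least $1-n^{-c}$ for any desired constant $c>0$, which affects only the constant in the time bound.

\subsection{Steps and Rounds}

We describe the algorithm in synchronous \emph{steps}. A step is like a round, except that a node may broadcast any number of messages in it. To carry out a step, a node sends these messages one per round and then sends an end marker. It moves on when it has sent its marker and received this step's marker from every in-neighbor. Messages of later steps, recognized by counting markers, are stored until needed. This reproduces the execution in steps exactly.

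\begin{observation}\label{obs:steps}
If in some execution no node sends more than $K$ messages in any step, then every node completes step $t$ by the end of round $(K+1)t$.
\end{observation}
\begin{proof}
Once all nodes have completed step $t-1$, all remaining messages and markers of step $t$ are delivered within $K+1$ rounds.
\end{proof}

\section{The Algorithm}\label{sec:algorithm}

Let $L=\lceil\log_2 n\rceil$. Each node $v$ sets $d(v,v)=(0,0)$, and $d(u,v)=(w(u,v),1)$ for each incoming edge $(u,v)$. This table is $1$-accurate. The nodes then run Algorithm~\ref{alg:phase} for $h=1,2,4,\dots,2^{L-1}$, and output the weights in their table entries.

In phase $h$, a \emph{token} with \emph{source} $s$ is a pair $(s,b)$ such that $d(s,b)$ is finite and has second coordinate exactly $h$. It is sent as the single message $(s,b,d(s,b))$. Its \emph{value at $v$} is
\[
d(s,b)+d(b,v),
\]
which $v$ can compute from the message. Node $v$ also keeps a threshold $\best(s,v)$ for each source $s$. It \emph{accepts} a token with source $s$ if the token's value at $v$ is strictly less than $\best(s,v)$.

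\begin{algorithm}[ht]
\caption{Phase $h$}\label{alg:phase}
\KwIn{An $h$-accurate table $d$.}
\KwOut{A $2h$-accurate table $d$.}
Each node $v$ sets $\best(s,v):=\infty$ for all $s$.\;
\For{$p=2^{-L},\,2^{-L+1},\,\dots,\,1/2,\,1$}{
Each token $(s,b)$ is \emph{launched} by $b$ with probability $p$, with a uniformly random launch step in $\{1,\dots,n\}$. All these choices are fresh and independent.\;
Run a \emph{wave} of $2n$ steps. A launched token $(s,b)$ arrives at $b$ in its launch step. When a token arrives at a node for the first time in this wave, the node \emph{relays} (broadcasts) it if it accepts it. The token then arrives at all out-neighbors in the next step.\;
After the wave, each node $v$ lowers each $\best(s,v)$ to the least value at $v$ of a token with source $s$ that it relayed, if there is one.\;
}
Each node $v$ sets $d(s,v):=\min\{d(s,v),\best(s,v)\}$ for all $s$.\;
\end{algorithm}

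Values do not change during a phase, and thresholds do not change during a wave. A launched token $(s,b)$ therefore performs a breadth-first search from $b$ in the subgraph induced by the nodes that accept it, unaffected by other tokens. (If $b$ does not accept it, it goes nowhere.) Its last relay happens by step $n+(n-1)$, so the search ends within the wave.

\subsection{Correctness of a Phase (Algorithm~\ref{alg:phase})}

\begin{lemma}\label{lem:correct}
For every outcome of the coins, phase $h$ turns an $h$-accurate table into a $2h$-accurate table.
\end{lemma}

\begin{proof}
Let $d$ be the input table. Fix $s$ and consider only tokens with source $s$. A finite value at $v$ is the length of a walk from $s$ to $v$, and hence so is every new entry. Call a token \emph{optimal at $v$} if its value at $v$ is $\delta(s,v)$. It remains to show that every node $v$ with $h\le\hop(s,v)\le2h$ relays a token that is optimal at $v$.

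For this it suffices that such a token \emph{arrives} at $v$. Indeed, $v$ refuses it only if $\best(s,v)\le\delta(s,v)$, and in that case $v$ relayed an optimal token in an earlier wave. We use induction on $\hop(s,v)$.

If $\hop(s,v)=h$, then $d(s,v)=\delta(s,v)$ and $d(v,v)=(0,0)$. So $(s,v)$ is itself a token and is optimal at $v$. It is launched at $v$ in the last wave, where $p=1$.

If $h<\hop(s,v)\le2h$, let $u$ be the node before $v$ on a shortest walk from $s$. By induction, $u$ relays a token $(s,b)$ that is optimal at $u$, and this token arrives at $v$. Take a walk from $s$ to $b$ of length $d(s,b)$, then a walk from $b$ to $u$ of length $d(b,u)$, and then the edge $(u,v)$. The result is a shortest walk from $s$ to $v$. It has at most $2h$ edges, and exactly $h$ of them are in the first part. The rest is thus a shortest walk from $b$ to $v$ with at most $h$ edges, so its length is $d(b,v)$ by $h$-accuracy. Hence $d(s,b)+d(b,v)=\delta(s,v)$, and the token is optimal at $v$.
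\end{proof}

\subsection{Complexity of a Phase (Algorithm~\ref{alg:phase})}

The next lemma uses nothing about the accuracy of $d$.

\begin{lemma}\label{lem:load}
Fix a node $v$, a step $t$ of some wave, and an integer $k\ge1$. The probability that $v$ relays at least $4k$ tokens in this step is at most $(n+1)e^{-k/2}$.
\end{lemma}

\begin{proof}
Call a token $(s,b)$ \emph{live} in a wave if there is a directed path from $b$ to $v$ all of whose nodes, including $b$ and $v$, accept it in that wave. This is determined before the coins of the wave are tossed. We use two facts.
\begin{enumerate}[label=(\alph*),noitemsep]
\item Node $v$ relays a token if and only if it is live and launched. It does so $r$ steps after the launch, where $r$ is the least number of edges of such a path.
\item Within a phase, a live token was also live in the preceding wave, because values are fixed and thresholds never increase.
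\end{enumerate}

Let $p$ be the launch probability of the given wave. We claim that a fixed source $s$ has more than $k/p$ live tokens in this wave with probability at most $e^{-k/2}$. In the first wave of a phase this is trivial, since $k/p\ge n$. Otherwise, condition on everything before the preceding wave, and list the tokens with source $s$ that are live in that wave in non-decreasing order of value at $v$. By (b), no token outside this list can be live in the given wave, so we may assume that the list has more than $k/p$ tokens. Except with probability
\[
(1-p/2)^{k/p}\le e^{-k/2},
\]
the preceding wave launches one of the first $k/p$. By (a), $v$ relays it, so $\best(s,v)$ drops to its value or lower. From then on $v$ accepts none of the later tokens in the list. This proves the claim.

Thus, except with probability $ne^{-k/2}$, the given wave has $N\le nk/p$ live tokens in total. Condition on any history before this wave for which this holds. By (a), $v$ relays a live token in step $t$ exactly when it is launched in step $t-r$, for its own value of $r$. These $N$ events are independent, and each has probability at most $p/n$. The probability that at least $4k$ of them occur is at most
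\[
\binom{N}{4k}\Bigl(\frac pn\Bigr)^{4k}\le\Bigl(\frac{eNp}{4kn}\Bigr)^{4k}\le\Bigl(\frac e4\Bigr)^{4k}\le e^{-k/2}.\qedhere
\]
\end{proof}

\subsection{Correctness and Complexity of the Main Algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:correct}, the final table is always $2^L$-accurate. Since $2^L\ge n$, it equals $\delta$.

The algorithm has $T=2nL(L+1)=O(n\log^2n)$ steps. Take $k=\lceil2(c+6)\ln n\rceil$ in Lemma~\ref{lem:load}. By a union bound, the probability that some node sends at least $4k$ messages in some step is at most
\[
nT(n+1)e^{-k/2}\le n^6e^{-k/2}\le n^{-c}.
\]
If this does not happen, the algorithm takes at most $4kT=O(n\log^3n)$ rounds by Observation~\ref{obs:steps}. A phase has at most $n^2$ tokens, so no execution takes more than $(n^2+1)T$ rounds. Choosing $c=2$ therefore gives the bound in expectation as well.
\end{proof}

\paragraph{Remark on negative cycles.} The algorithm of \cite{BN19} can also detect a negative cycle. Our time analysis holds even if there is one, so we can append the usual test. In $n$ more rounds each node broadcasts the weights in its finite entries, and each node $v$ checks, on weights only, that $d(s,v)\le d(s,u)+w(u,v)$ for all $s$ and all incoming edges $(u,v)$. Without negative cycles every check passes. Conversely, suppose that every check passes, and let $s$ lie on a cycle. Since $d(s,s)$ is finite, so is $d(s,v)$ for every $v$ on the cycle. Summing the inequalities around the cycle shows that its weight is non-negative.

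\section{Open Problems}\label{sec:open}

To our knowledge, the question from \cite{BN19} of a deterministic $\tilde O(n)$-round algorithm is still open. The proof of Lemma~\ref{lem:correct} works for any choice of launches in which every token is launched at least once. It would therefore suffice to choose, deterministically and in $\tilde O(n)$ rounds, launches for polylogarithmically many waves so that each node relays polylogarithmically many tokens per step. A second question is whether randomized algorithms can meet the $\Omega(n)$ lower bound up to a constant factor.

\end{document}
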